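# ON THE BEST POSSIBLE ACCURACY OF SMOOTHING APPROACHES FOR SYMMETRIC CONE COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Zhang, Zhang and Wu proved, under compactness and a linear independence condition, that smoothing a symmetric cone complementarity constraint moves the feasible set by $O(|\varepsilon|)$. Their estimates carry a factor $\sqrt r$, where $r$ is the rank of the cone. We study how much can be gained by changing the smoothing or the inner product. In the trace inner product, the least uniform error with which a map with $L$-Lipschitz Jacobian can approximate the projection onto the cone is exactly $\sqrt r/(16L)$. If everything is measured in another inner product, of condition number $\kappa$, the error is at least of order $(1+\sqrt{r/(1+\log\kappa)})/L$. For the nonnegative orthant, suitable inner products attain this order for all $r$ and $\kappa$. In particular, a Cauchy matrix gives error at most $5/L$ in every dimension. For the real positive semidefinite cone, the error is at least of order $r^{1/4}/L$ in every inner product. The same lower bounds hold for the Hausdorff distance between the complementarity set and any monotone smoothing of curvature at most $L$.

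*2020 Mathematics Subject Classification.* Primary: 90C33; Secondary: 41A44, 17C20.

*Key words and phrases.* Symmetric cone complementarity constraints, smoothing, Hausdorff distance, lower bound, preconditioning.

## 1. Introduction.

Let $K$ be the cone of squares of a Euclidean Jordan algebra $\mathbb V$ of rank $r$, with identity $e$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. We are concerned with the program

$$
\text{(SCMPCC)}\qquad \min f(z)\quad\text{s.t.}\quad g(z)\le0,\quad h(z)=0,\quad (G(z),H(z))\in\Omega,
$$

where $\Omega=\{(x,y)\in K\times K:\langle x,y\rangle=0\}$. The last constraint is the equation $G=\Pi_K(G-H)$, and a smoothing approach replaces the projection $\Pi_K$ by a differentiable map.

For the orthant, Bouza and Still [3] estimated the resulting change in the feasible set. Yan and Fukushima [19] applied the smoothing functions of Chen and Mangasarian [4] to general symmetric cones. Zhang, Zhang and Wu [21] used the Chen–Harker–Kanzow–Smale (CHKS) map

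$$
P_\varepsilon(s)=\tfrac12\big(s+\sqrt{s^2+\varepsilon^2e}\,\big).
$$

Under compactness and SCMPCC-LICQ, they showed that the smoothed feasible set $\mathcal F_\varepsilon$ is within Hausdorff distance $O(|\varepsilon|)$ of the feasible set $\mathcal F$. Their estimates for the feasible set and the optimal value both rest on [21, (26)], which reads $\|P_\varepsilon(s)-\Pi_K(s)\|\le\sqrt r\,|\varepsilon|/2$.

Any rate in $\varepsilon$ can be improved by renaming the parameter, so accuracy has to be weighed against smoothness. The Jacobian of $P_\varepsilon$ has Lipschitz constant $1/(2|\varepsilon|)$, and the product of this constant with the error is $\sqrt r/4$. How small can this product be? There are two ways to try to reduce it. One may use another map, which need not act on eigenvalues. One may also precondition the constraint, because for every positive definite operator $A$,

$$
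(x,y)\in\Omega\iff x=\Pi^A_K(x-A^{-1}y),
$$

where $\Pi_K^A$ is the projection in the inner product $\langle x,y\rangle_A=\langle x,Ay\rangle$. Let $\sigma(K,A)$ be the infimum of the product over all approximations of $\Pi_K^A$, with both factors measured in $\|\cdot\|_A$. Let $\kappa(A)$ be the condition number of $A$. We prove the following.

- For every symmetric cone, $\sigma(K,I)=\sqrt r/16$ (Theorem 3.2).
- For every symmetric cone and every $A$, $\sigma(K,A)$ is at least an absolute constant times $1+\sqrt{r/(1+\log\kappa(A))}$ (Theorem 4.1).
- For the orthant, explicit matrices attain this order over the whole range of condition numbers. One of them gives $\sigma(\mathbb R^r_+,A)\le5$ (Theorem 4.4).
- For real symmetric matrices, $\sigma(\mathbb S^r_+,A)\ge r^{1/4}/4000$ for every $A$ (Theorem 4.7).

Lemma 3.4 transfers these bounds to the Hausdorff distance for monotone smoothings.

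The closest earlier results concern barriers. The barrier-based smoothing of Chua and Li [5], see also [11], gives $\sigma(K,A)\le\sqrt\nu/4$ when $K$ has a logarithmically homogeneous self-concordant barrier with parameter $\nu$. Self-concordance also underlies the recent complexity analysis of a smoothing Newton method in [6]. The best parameter is $\nu=r$ by Güler and Tunçel [9], but this gives no lower bound for general smoothings. Indeed, $\nu$ does not depend on $A$, whereas $\sigma(\mathbb R^r_+,A)$ can be bounded independently of $r$.

Samakhoana and Grimmer [15, 16] obtained optimal smoothings and lower bounds for real-valued sublinear functions and for convex cones. Our objects are a vector-valued map and a nonconvex set. Tsar'kov [18] showed that some Lipschitz maps between Hilbert spaces admit no arbitrarily close uniform approximation with uniformly continuous derivative. That qualitative result does not determine $\sigma(K,A)$.

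Section 2 collects the tools. Section 3 treats the trace inner product and the Hausdorff distance, and Section 4 treats arbitrary inner products.

We write $JP$ and $J^2P$ for the first and second derivatives of $P$, and $L(P)$ for the Lipschitz constant of $JP$ in the operator norm. For $C^2$ maps, $L(P)$ is the supremum of $\|J^2P(s)[d,d]\|$ over all $s$ and all unit vectors $d$. The dual of a cone $C$ is $C^*$, the Hausdorff distance is $\mathbb H$, and $t^\pm=\max\{\pm t,0\}$.

## 2. Preliminaries.

### 2.1. Projections and their smoothing constants.

Let $C$ be a closed convex cone in a Euclidean space $E$. Both $\Pi_C$ and $2\Pi_C-I$ are nonexpansive. Moreover,

$$
\|x-\Pi_C(x-y)\|^2\le\langle x,y\rangle\qquad(x\in C,\ y\in C^*).\tag{1}
$$

Indeed, if $x-y=\bar x-\bar y$ is the Moreau decomposition, then $\|x-\bar x\|^2=\langle x-\bar x,y-\bar y\rangle\le\langle x,y\rangle$.

**Definition 2.1.** For a $C^1$ map $P:E\to E$, let $\delta(P)=\sup_s\|P(s)-\Pi_C(s)\|$. The *smoothing constant* of $C$ is

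$$
\sigma(C)=\inf\{\delta(P):L(P)\le1\}.
$$

We write $\sigma(K,A)$ for the smoothing constant of $K$ in $(\mathbb V,\langle\cdot,\cdot\rangle_A)$.

Replacing $P$ by $s\mapsto LP(s/L)$ shows that the infimum of $\delta(P)$ subject to $L(P)\le L$ is $\sigma(C)/L$.

**Lemma 2.2.** *The following statements hold.*

(a) $\sigma(C^*)=\sigma(C)$.

(b) *If $Z$ is a subspace with $\Pi_Z(C)\subseteq C$, then $\sigma(C\cap Z)\le\sigma(C)$, where $C\cap Z$ is regarded as a cone in $Z$.*

(c) *If $x\in C$, then $\sigma(\operatorname{cl}(C+\mathbb Rx))\le\sigma(C)$.*

(d) *If $y\in C^*$, then $\sigma(C\cap y^\perp)\le\sigma(C)$.*

*Proof.* Part (a) follows from $\Pi_{C^*}(s)=s+\Pi_C(-s)$.

For (b), let $s\in Z$. The point $\Pi_Z\Pi_C(s)\in C$ is at least as close to $s$ as $\Pi_C(s)$ is. Hence $\Pi_C=\Pi_{C\cap Z}$ on $Z$, and we may replace $P$ by $\Pi_Z\circ P|_Z$.

For (c), let $L(P)\le1$ and $\delta(P)<\infty$. As $t\to\infty$, the sets $C-tx$ increase to a dense subset of $T=\operatorname{cl}(C+\mathbb Rx)$. Therefore

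$$
\Pi_C(s+tx)-tx=\Pi_{C-tx}(s)\to\Pi_T(s).
$$

The maps $s\mapsto P(s+tx)-tx$ are locally uniformly bounded and have $1$-Lipschitz Jacobians. By the Arzelà–Ascoli theorem, they converge locally in $C^1$ along some sequence $t\to\infty$. The limit has a $1$-Lipschitz Jacobian and is within $\delta(P)$ of $\Pi_T$.

Part (d) follows from (a), (c) and $(C\cap y^\perp)^*=\operatorname{cl}(C^*+\mathbb Ry)$. □

### 2.2. Euclidean Jordan algebras and the smoothness of Löwner operators.

We use standard facts from [8]. A Jordan frame $c_1,\dots,c_r$ is orthonormal, and it gives the orthogonal Peirce decomposition $\mathbb V=\bigoplus_{i\le j}\mathbb V_{ij}$, with $\mathbb V_{ii}=\mathbb Rc_i$ and $\mathbb V_{ji}=\mathbb V_{ij}$.

The operator $Q(x)y=2x\circ(x\circ y)-x^2\circ y$ is self-adjoint and maps $K$ into $K$. It satisfies $Q(Q(x)y)=Q(x)Q(y)Q(x)$. If $x=\sum\lambda_ic_i$, it acts on $\mathbb V_{ij}$ as multiplication by $\lambda_i\lambda_j$.

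For $U\subseteq\{1,\dots,r\}$, put

$$
e_U=\sum_{i\in U}c_i,\qquad \mathbb V_U=\sum_{i,j\in U}\mathbb V_{ij},\qquad K_U=K\cap\mathbb V_U.
$$

Then $K_U$ is self-dual in $\mathbb V_U$, and $K_U\cap e_S^\perp=K_{U\setminus S}$ for $S\subseteq U$.

The Löwner operator of a $C^1$ function $p$ is $P(\sum\lambda_ic_i)=\sum p(\lambda_i)c_i$. It is $C^1$, and its Jacobian acts on $\mathbb V_{ij}$ as multiplication by the divided difference $p^{[1]}(\lambda_i,\lambda_j)$; see [17].

**Lemma 2.3.** *If $p'$ is $L$-Lipschitz, then the Löwner operator of $p$ satisfies $L(P)\le L$.*

*Proof.* Suppose first that $p$ is a polynomial. Let $s=\sum\lambda_ic_i$, and let $d=\sum_{i\le l}d_{il}$ be the Peirce decomposition of $d$. We claim that

$$
\langle J^2P(s)[d,d],d\rangle=2\sum_j\sum_{i\le l}p^{[2]}(\lambda_i,\lambda_j,\lambda_l)\,\langle Q(d)c_j,d_{il}\rangle,\tag{2}
$$

where $p^{[2]}$ is the second divided difference.

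For large $\zeta$, put $w=(\zeta e-s)^{-1}$. Then

$$
\begin{aligned}
(\zeta e-s-td)^{-1}&=Q(w^{1/2})\big(e-tQ(w^{1/2})d\big)^{-1}\\
&=w+tQ(w)d+t^2Q(w)Q(d)w+O(t^3).
\end{aligned}
$$

For the function $\lambda\mapsto(\zeta-\lambda)^{-1}$, the left side of (2) is therefore $2\langle Q(d)w,Q(w)d\rangle$. The second divided difference of this function is $[(\zeta-\lambda_i)(\zeta-\lambda_j)(\zeta-\lambda_l)]^{-1}$, so it satisfies (2). Comparing powers of $1/\zeta$ gives (2) for every monomial, which proves the claim.

Since $Q(d)c_j\in K$, we have $\|Q(d)c_j\|\le\langle Q(d)c_j,e\rangle=\langle c_j,d^2\rangle$. By the Cauchy–Schwarz inequality,

$$
\sum_j\sum_{i\le l}|\langle Q(d)c_j,d_{il}\rangle|\le\|d\|\sum_j\|Q(d)c_j\|\le\|d\|^3.
$$

Thus, if $|p''|\le L$ on $[-R,R]$ and $\|s\|\le R$, then (2) is at most $L\|d\|^3$ in absolute value.

The trilinear form $\langle J^2P(s)[\cdot,\cdot],\cdot\rangle$ is symmetric because $JP$ is self-adjoint. By Banach's theorem [1], the norm of a symmetric multilinear form on a Euclidean space is attained at equal arguments. Hence $JP$ is $L$-Lipschitz on the ball of radius $R$.

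For general $p$, approximate $p'$ uniformly on $[-R,R]$ by its Bernstein polynomials, which are $L$-Lipschitz there. The divided difference formula shows that the corresponding Jacobians converge to $JP$ on that ball. Since $R$ is arbitrary, the lemma follows. □

## 3. The exact smoothing constant and the Hausdorff distance.

All our lower bounds come from the next lemma. It shows that the errors caused by $k$ kinks accumulate even when the approximating map mixes the coordinates.

**Lemma 3.1.** *Let $u_1,\dots,u_k\in C$ and $v_1,\dots,v_k\in C^*$ be unit vectors such that*

$$
\langle u_i,v_j\rangle=0\quad(i\ne j),\qquad \sum_i\|u_i-v_i\|^2\le\eta^2k,
$$

*where $0\le\eta<1/\sqrt3$. If $L>0$ and $L(P)\le L$, then there is a point $s$ with*

$$
\|P(s)-\Pi_C(s)\|\ge(1-\sqrt3\eta)^2\frac{\sqrt k}{16L}.
$$

*If $\eta=0$, one can take $\|s\|\le\sqrt k/(2L)$.*

*Proof.* Put $a=(1-\sqrt3\eta)/(2L)$. Let $\xi_1,\dots,\xi_k$ be independent random variables taking the values $-a,0,a$ with probabilities $\frac14,\frac12,\frac14$. Let $\chi_i=-1$ if $\xi_i=0$, and $\chi_i=1$ otherwise. For every function $\psi$,

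$$
\mathbb E[\chi_i\psi(\xi_i)]=\tfrac14\big(\psi(a)-2\psi(0)+\psi(-a)\big).\tag{3}
$$

Define

$$
x=\sum\xi_i^+u_i,\qquad y=\sum\xi_i^-v_i,\qquad w=\sum\chi_iu_i,\qquad s=\sum\xi_iu_i+\frac a4\sum(u_i-v_i).
$$

We have $\langle x,y\rangle=0$, so $\Pi_C(x-y)=x$ by (1). Also,

$$
x-y-s=\sum(\xi_i^--a/4)(u_i-v_i).
$$

The coefficients in this sum are independent, with mean zero and variance $3a^2/16$. The $\chi_i$ are independent signs of mean zero. Consequently,

$$
\mathbb E\|x-\Pi_C(s)\|^2\le\tfrac3{16}a^2\eta^2k,\qquad\mathbb E\|w\|^2=k.
$$

Apply (3) to each $\xi_i$ with the other variables fixed. This gives $\mathbb E\langle x,w\rangle=ka/4$. It also gives $\mathbb E\langle P(s),w\rangle\le kLa^2/4$, because a second difference of $P$ with step $au_i$ has norm at most $La^2$.

Let $\delta$ be the largest value of $\|P(s)-\Pi_C(s)\|$ over the finitely many values of $s$. The Cauchy–Schwarz inequality yields

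$$
\frac k4(a-La^2)\le\mathbb E\langle x-P(s),w\rangle\le\Big(\delta+\frac{\sqrt3}4a\eta\sqrt k\Big)\sqrt k.
$$

Substituting the value of $a$ gives the bound. If $\eta=0$, the $u_i$ are orthonormal, so $\|s\|\le a\sqrt k$. □

**Theorem 3.2.** *For every symmetric cone of rank $r$,*

$$
\sigma(K,I)=\frac{\sqrt r}{16},
$$

*and the infimum is attained by a Löwner operator. For $\varepsilon\neq0$, the CHKS map satisfies $L(P_\varepsilon)\delta(P_\varepsilon)=4\sigma(K,I)$.*

*Proof.* The lower bound is Lemma 3.1 with $u_i=v_i=c_i$. For the upper bound, take the following vertical shift of Zang's function [20]:

$$
p(t)=-\frac1{16}+\begin{cases}0,&t\le-\frac12,\\ \frac12(t+\frac12)^2,&|t|\le\frac12,\\ t,&t\ge\frac12.\end{cases}
$$

Its derivative is $1$-Lipschitz, and $|p(t)-t^+|\le1/16$. Its Löwner operator has $\delta(P)\le\sqrt r/16$, and $L(P)\le1$ by Lemma 2.3.

For the CHKS function, the error and the second derivative are both largest at $0$. Hence $\delta(P_\varepsilon)=\sqrt r|\varepsilon|/2$. Lemma 2.3 and restriction to the line $\mathbb Rc_1$ give $L(P_\varepsilon)=1/(2|\varepsilon|)$. □

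We now pass from maps to sets. Give $\mathbb V\times\mathbb V$ the norm $(\|x\|_A^2+\|A^{-1}y\|_A^2)^{1/2}$.

**Definition 3.3.** A *monotone smoothing* of $\Omega$ is a manifold

$$
M_P=\{(x,y):x=P(x-A^{-1}y)\},
$$

where $P:\mathbb V\to\mathbb V$ is $C^2$ and $2P-I$ is nonexpansive in $\|\cdot\|_A$. Its *curvature* $\gamma(M_P)$ is the supremum of $\|\mathrm{II}(\tau,\tau)\|$ over all unit tangent vectors $\tau$, where $\mathrm{II}$ is the second fundamental form.

Nonexpansiveness says exactly that $\langle x-x',y-y'\rangle\le0$ for any two points of $M_P$, as is the case on $\Omega$. For $A=I$, every $C^2$ Löwner operator with $0\le p'\le1$ qualifies. This includes the smooth members of the Chen–Mangasarian class.

**Lemma 3.4.** *Every monotone smoothing satisfies*

$$
\delta(P)\le\mathbb H(M_P,\Omega)\le\sqrt2\,\delta(P),\qquad L(P)\le\gamma(M_P)\le2\sqrt2\,L(P).
$$

*In particular, if $L>0$ and $\gamma(M_P)\le L$, then $\mathbb H(M_P,\Omega)\ge\sigma(K,A)/L$.*

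*Proof.* Use the isometric coordinates $u=(x-A^{-1}y)/\sqrt2$ and $v=(x+A^{-1}y)/\sqrt2$. Then $M_P$ is the graph of the nonexpansive map $W(u)=\sqrt2P(\sqrt2u)-u$. The set $\Omega$ is the graph of the corresponding map formed from $\Pi_K^A$.

The distance from a point to the graph of a nonexpansive map lies between $1/\sqrt2$ times the vertical distance and the vertical distance. At $u=s/\sqrt2$, the vertical distance between our two graphs is $\sqrt2\|P(s)-\Pi_K^A(s)\|_A$. This proves the first pair of inequalities, together with

$$
\operatorname{dist}\big((P(s),A(P(s)-s)),\Omega\big)\ge\|P(s)-\Pi_K^A(s)\|_A.\tag{4}
$$

For a unit vector $d$, the tangent vector $\tau=(d,JW(u)d)$ has squared norm in $[1,2]$. The vector $\mathrm{II}(\tau,\tau)$ is the normal component of $(0,b)$, where $b=2\sqrt2J^2P(\sqrt2u)[d,d]$. The tangent space is itself the graph of a nonexpansive map, so this component has norm between $\|b\|_A/\sqrt2$ and $\|b\|_A$. The second pair of inequalities follows. □

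**Example 1.** The lower bound already occurs in the setting of [21]. Take $A=I$, $z=(x,y)$, $G(z)=x$, $H(z)=y$, and the single inequality $g(z)=\|x-y\|^2-1\le0$. The sets $\mathcal F_\varepsilon$ with $|\varepsilon|\le1$ are uniformly bounded.

SCMPCC-LICQ holds at every feasible point. Indeed, a multiplier as in [21, Definition 3.3] has $\sigma^H=-\sigma^G=2\lambda(x-y)$, where $\lambda=0$ if $g$ is inactive. The conditions $\sigma^G_{\alpha\alpha}=0$ and $\sigma^H_{\gamma\gamma}=0$ give $\lambda x=\lambda y=0$. Thus $\lambda=0$ also when $g$ is active.

Let $M_P$ be any monotone smoothing with $\gamma(M_P)\le L$, where $L\ge\sqrt r/2$. The last assertion of Lemma 3.1 and (4) give

$$
\mathbb H\big(M_P\cap\{g\le0\},\mathcal F\big)\ge\frac{\sqrt r}{16L}.
$$

The CHKS smoothing with $|\varepsilon|=\sqrt2/L$ has curvature at most $L$. Comparing points with the same value of $x-y$ gives $\mathbb H(\mathcal F_\varepsilon,\mathcal F)\le\sqrt r/L$. So, under the same curvature bound, no monotone smoothing improves on that of [21] by more than a factor of $16$ on this program.

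## 4. Smoothing in an arbitrary inner product.

### 4.1. A lower bound for every symmetric cone.

In a general inner product, a Jordan frame does not satisfy the hypotheses of Lemma 3.1. We recover them by passing to a tangent cone of a suitable face. The averaging argument that selects the face is adapted from the conditioning technique of Raghavendra and Tan [14].

**Theorem 4.1.** *Let $A$ be positive definite, let $c_1,\dots,c_r$ be a Jordan frame, and put*

$$
\ell=\frac1r\sum_{i=1}^r\log\big(\langle c_i,Ac_i\rangle\langle c_i,A^{-1}c_i\rangle\big),
$$

*so that $0\le\ell\le\log\kappa(A)$. Then*

$$
\sigma(K,A)\ge\max\Big\{\frac1{16},\ \frac1{320}\sqrt{\frac r{1+\ell}}\Big\}.
$$

*Proof.* For $S\subseteq U\subseteq\{1,\dots,r\}$, define

$$
\Lambda(S,U)=\sum_{a\in S,\ b\in U}\mathbb V_{ab},\qquad C(S,U)=\operatorname{cl}(K_U+\mathbb Re_S).
$$

The cone $K_U$ is an exposed face of $K$. By Lemma 2.2(d) and (c), the smoothing constant of $C(S,U)$ in the $A$-inner product is at most $\sigma(K,A)$.

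In the trace inner product, the dual of $C(S,U)$ within $\mathbb V_U$ is $K_{U\setminus S}$. Hence $C(S,U)$ contains the subspace $\Lambda(S,U)$. Also, $\langle c_i,\cdot\rangle$ is nonnegative on $C(S,U)$ for $i\in U\setminus S$.

For $i\notin S$, let $\rho(S,i)>0$ be the squared $A$-distance from $c_i$ to $\Lambda(S,S\cup\{i\})$. The spaces $\Lambda(S,U)$ increase with both arguments, so $\rho(S,i)$ is nonincreasing in $S$.

Fix $S\subset U$ and $i\in U\setminus S$. Let $\tilde u_i$ be the component of $c_i$ that is $A$-orthogonal to $\Lambda(S,U)$. Then

$$
\tilde u_i\in C(S,U),\qquad\|\tilde u_i\|_A^2\le\rho(S,i).
$$

Define $\tilde v_i\in\mathbb V_U$ by $\langle\tilde v_i,x\rangle_A=\langle c_i,x\rangle$ for all $x\in\mathbb V_U$. It belongs to the $A$-dual of $C(S,U)$. The functional $\langle c_i,\cdot\rangle$ on $\mathbb V_U$ has kernel $\Lambda(U\setminus\{i\},U)$ and takes the value $1$ at $c_i$. Therefore

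$$
\|\tilde v_i\|_A^2=1/\rho(U\setminus\{i\},i).\tag{5}
$$

Moreover, $\langle\tilde u_i,\tilde v_j\rangle_A$ equals $1$ for $i=j$ and $0$ otherwise.

Normalize these vectors to unit vectors $u_i,v_i$. The inequality $1-t\le-\log t$ gives

$$
\|u_i-v_i\|_A^2=2\big(1-\langle u_i,v_i\rangle_A\big)\le\log\rho(S,i)-\log\rho(U\setminus\{i\},i).\tag{6}
$$

For $S=\emptyset$ and $U=\{1\}$ the right side vanishes, and Lemma 3.1 gives $\sigma(K,A)\ge1/16$.

For $0\le j\le r-1$, let $\varphi(j)$ be the average of $\log\rho(S,i)$ over all pairs with $|S|=j$ and $i\notin S$. The function $\varphi$ is nonincreasing. We have $\rho(\emptyset,i)=\langle c_i,Ac_i\rangle$. For $U=\{1,\dots,r\}$ we have $\tilde v_i=A^{-1}c_i$, so (5) shows that

$$
\varphi(0)-\varphi(r-1)=\ell.
$$

Put $q=\max\{1,\lceil12\ell\rceil\}$, so that $q\le12(1+\ell)$. If $q>r$, the bound $1/16$ already proves the theorem. Otherwise let $k=\lfloor r/q\rfloor\ge r/(2q)$. For some $j\in\{0,k,\dots,(q-1)k\}$,

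$$
\varphi(j)-\varphi(j+k-1)\le\ell/q\le1/12.
$$

The left side is the average of the right side of (6) over all $S\subset U$ with $|S|=j$ and $|U|=j+k$, and all $i\in U\setminus S$. Hence one such pair $S,U$ satisfies

$$
\sum_{i\in U\setminus S}\|u_i-v_i\|_A^2\le k/12.
$$

Lemma 3.1 with $\sqrt3\eta=1/2$ now gives

$$
\sigma(K,A)\ge\frac{\sqrt k}{64}\ge\frac1{64}\sqrt{\frac r{24(1+\ell)}}\ge\frac1{320}\sqrt{\frac r{1+\ell}}.\qquad\square
$$

### 4.2. A matching construction for the nonnegative orthant.

We show that the loss of $\sqrt{1+\log\kappa}$ in Theorem 4.1 is unavoidable. For distinct $t_1,\dots,t_n\in(0,\frac12]$, consider the Cauchy matrix

$$
A=\Big(\frac1{1-t_it_j}\Big)_{i,j=1}^n.\tag{7}
$$

Cauchy's formula

$$
\det A=\frac{\prod_{i<j}(t_i-t_j)^2}{\prod_{i,j}(1-t_it_j)},
$$

applied to the principal submatrices, shows that $A$ is positive definite. The property we need is that no diagonal scaling brings many of its eigenvalues close together. The proof uses the displacement rank argument found in [2].

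**Lemma 4.2.** *Let $A$ be given by (7).*

(a) *For every positive diagonal matrix $D$, the matrix $X=D^{-1/2}AD^{-1/2}$ satisfies $\operatorname{tr}\big(X^{1/2}(I+X)^{-1}\big)\le4$.*

(b) *If $t_i=i/(2n)$, then $\log\kappa(A)\le7(n-1)$.*

*Proof.* (a) With $T=\operatorname{diag}(t_i)$, the matrix $X-TXT$ has rank one. With eigenvalues in decreasing order, Weyl's inequality gives

$$
\lambda_{j+1}(X)\le\lambda_j(TXT)=\lambda_j(X^{1/2}T^2X^{1/2})\le\lambda_j(X)/4.
$$

Since $\sqrt\lambda/(1+\lambda)\le\min\{\lambda^{1/2},\lambda^{-1/2}\}$, the eigenvalues on each side of $1$ contribute at most $1+\frac12+\frac14+\dots=2$.

(b) We may assume $n\ge2$. By Cauchy's formula and $n^n/n!\le\mathrm e^{n-1}$,

$$
(A^{-1})_{ii}\le\prod_{j\ne i}(t_i-t_j)^{-2}=\Big(\frac{(2n)^{n-1}}{(i-1)!\,(n-i)!}\Big)^2\le(4\mathrm e)^{2(n-1)}.
$$

Thus $\kappa(A)\le\operatorname{tr}A\cdot\operatorname{tr}A^{-1}\le\frac43n^2(4\mathrm e)^{2(n-1)}\le\mathrm e^{7(n-1)}$. □

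For any positive definite $A$, write $\Pi=\Pi^A_{\mathbb R^n_+}$. Let $\omega$ be a standard Gaussian vector of the Euclidean space $(\mathbb R^n,\langle\cdot,\cdot\rangle_A)$, and define

$$
P(s)=\mathbb E\,\Pi(s+\omega).\tag{8}
$$

This map is $C^\infty$, and $2P-I$ is nonexpansive because it is an average of nonexpansive maps. Differentiating the Gaussian density gives

$$
J^2P(s)[d,d]=\mathbb E\big[\langle\omega,d\rangle_A\,(J\Pi(s+\omega)-\tfrac12I)d\big].
$$

Since $J\Pi-\frac12I$ has norm at most $\frac12$ almost everywhere,

$$
L(P)\le1/\sqrt{2\pi}.\tag{9}
$$

The immediate bound on $\delta(P)$ is $\sqrt n$. For Cauchy matrices, the next lemma replaces it by a constant. Its self-consistent barrier weights are in the spirit of Lee and Sidford [12].

**Lemma 4.3.** *If $A$ is given by (7), then the map (8) satisfies $\delta(P)\le2\sqrt{33}+1$.*

*Proof.* Fix $s$. We construct an affine map that is close to $\Pi(s+\cdot)$ on a set of Gaussian measure at least $1/2$.

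For a positive vector $\tau$, let $x>0$ minimize

$$
\tfrac12\|x-s\|_A^2-\sum\tau_i\log x_i,
$$

and put $y=A(x-s)$. Then $x_iy_i=\tau_i$, and $x,y$ depend continuously on $\tau$. Set

$$
D=\operatorname{diag}(y_i/x_i),\qquad X=D^{-1/2}AD^{-1/2},\qquad M=X^{1/2}(I+X)^{-1}.
$$

By Lemma 4.2(a), the continuous map $\tau\mapsto(1/n+8M_{ii})_{i=1}^n$ sends the compact convex set $\{\tau:\tau_i\ge1/n,\ \sum\tau_i\le33\}$ into itself. We choose $\tau$ to be a Brouwer fixed point. Thus

$$
\tau_i\ge8M_{ii},\qquad\sum\tau_i\le33.\tag{10}
$$

Let $B=(A+D)^{-1}A$. This operator is $A$-self-adjoint, with spectrum in $[0,1]$. For $d\in\mathbb R^n$, put

$$
\tilde x=x+Bd,\qquad\tilde y=A(\tilde x-s-d)=y-DBd,\qquad\hat d=X^{1/2}D^{1/2}d.
$$

Then $\hat d^T\hat d=\|d\|_A^2$ and $D^{1/2}Bd=M\hat d$. It follows that

$$
\tilde x_i=x_i(1+\theta_i),\qquad\tilde y_i=y_i(1-\theta_i),\qquad\text{where }\theta_i=(M\hat d)_i/\sqrt{\tau_i}.
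$$

Suppose that $\hat d^TM\hat d\le8$. Since $M$ is positive definite, $(M\hat d)_i^2\le M_{ii}\,\hat d^TM\hat d\le\tau_i$ by (10). Hence $|\theta_i|\le1$ for all $i$. Therefore $\tilde x,\tilde y\ge0$ and

$$
\tilde x^T\tilde y=\sum\tau_i(1-\theta_i^2)\le33.
$$

We apply (1), in the $A$-inner product, to $\tilde x$ and $A^{-1}\tilde y$, whose difference is $s+d$. It gives

$$
\psi(d):=\|\Pi(s+d)-x-Bd\|_A\le\sqrt{33}\qquad\text{whenever }\hat d^TM\hat d\le8.
$$

The vector $\hat\omega$ is standard normal, so $\mathbb E\,\hat\omega^TM\hat\omega=\operatorname{tr}M\le4$. By Markov's inequality, $\psi(\omega)$ has a median at most $\sqrt{33}$.

The function $\psi$ is $1$-Lipschitz, because $\Pi-\frac12I$ and $B-\frac12I$ are both $\frac12$-Lipschitz. By the Gaussian Poincaré inequality, $\psi(\omega)$ has variance at most $1$. A mean and a median differ by at most one standard deviation, so $\mathbb E\psi(\omega)\le\sqrt{33}+1$.

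Finally, $\mathbb EB\omega=0$ gives

$$
\|P(s)-\Pi(s)\|_A\le\|P(s)-x\|_A+\|x-\Pi(s)\|_A\le\mathbb E\psi(\omega)+\psi(0)\le2\sqrt{33}+1.\qquad\square
$$

**Theorem 4.4.** *Every $r\times r$ matrix of the form (7) satisfies $\sigma(\mathbb R^r_+,A)\le5$. Moreover, for all $r\ge1$ and $\kappa\ge1$,*

$$
\max\Big\{\frac1{16},\ \frac1{320}\sqrt{\frac r{1+\log\kappa}}\Big\}\le\inf_{\kappa(A)\le\kappa}\sigma(\mathbb R^r_+,A)\le5\sqrt{1+\frac{8r}{1+\log\kappa}}.
$$

*The same statements hold for the infimum of $\gamma(M_P)\,\mathbb H(M_P,\Omega)$ over monotone smoothings at finite distance from $\Omega$, with $20$ in place of $5$.*

*Proof.* The first assertion follows from (9), Lemma 4.3 and $(2\sqrt{33}+1)/\sqrt{2\pi}<5$. The lower bound is Theorem 4.1.

For the upper bound, let $n=1+\lfloor\frac17\log\kappa\rfloor$ and $N=\lceil r/n\rceil$. Since $8n\ge1+\log\kappa$, we have $N\le1+8r/(1+\log\kappa)$.

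Form the block diagonal matrix with $N$ copies of the matrix in Lemma 4.2(b), and let $A$ be its leading $r\times r$ submatrix. By interlacing, $\kappa(A)\le\kappa$. Every block of $A$ has the form (7), and both $\Pi$ and the map (8) act blockwise. Lemma 4.3 gives $\delta(P)\le(2\sqrt{33}+1)\sqrt N$, and (9) gives $L(P)\delta(P)\le5\sqrt N$.

The map (8) defines a monotone smoothing, so the last assertion follows from Lemma 3.4. □

In particular, a smoothing constant independent of $r$ requires a condition number exponential in $r$, and for the orthant such a condition number suffices.

### 4.3. A lower bound for the semidefinite cone in every inner product.

For $\mathbb S^r_+$, no choice of inner products keeps the smoothing constant bounded. We show by a topological argument that every inner product has a section of the following special form.

For a positive definite $k\times k$ matrix $\Gamma$, let $C_\Gamma$ be the cone

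$$
\{(\alpha,\beta)\in\mathbb R^k\times\mathbb R^k:\ \alpha_i\ge|\beta_i|\text{ for all }i\},
$$

with squared norm $\alpha^T\Gamma\alpha+\beta^T\beta$.

**Lemma 4.5.** *If $k$ is a positive multiple of $4$, then $\sigma(C_\Gamma)\ge\sqrt k/1200$ for every $\Gamma$.*

*Proof.* The map $(\alpha,\beta)\mapsto(\Gamma\alpha,\beta)$ is an isometry of $C_\Gamma^*$ onto $C_{\Gamma^{-1}}$. By Lemma 2.2(a), we may assume that at least $k/2$ eigenvalues of $\Gamma$ are at most $1$.

The exposed face $\alpha=\beta$ is the orthant $\mathbb R^k_+$ with inner product matrix $N=\Gamma+I$. For an index set $S$, pass to its tangent cone $\mathbb R^S\times\mathbb R_+^{S^c}$, and then to the $N$-orthogonal complement of $\mathbb R^S$. Lemma 2.2 gives

$$
\sigma(C_\Gamma)\ge\sigma(\mathbb R_+^{S^c},N/S),\tag{11}
$$

where $N/S$ is the Schur complement of the principal submatrix $N_S$.

We select $S$ by the volume sampling argument of Guruswami and Sinop [10]. Put $j=3k/4$, and let $E_j$ be the $j$th elementary symmetric function of the eigenvalues of $N$. Since $\det N_S\cdot(N/S)_{ii}=\det N_{S\cup\{i\}}$,

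$$
\sum_{|S|=j}\det N_S=E_j,\qquad\sum_{|S|=j}\det N_S\cdot\operatorname{tr}(N/S)=(j+1)E_{j+1}.
$$

The $k/2$ smallest eigenvalues of $N$ have sum at most $k$, and each monomial of $E_{j+1}$ contains at least $j+1-k/2$ of them. Hence $(j+1-k/2)E_{j+1}\le kE_j$. Some $S$ of size $j$ therefore satisfies

$$
\operatorname{tr}(N/S)\le\frac{(j+1)k}{j+1-k/2}\le3k.
$$

The matrix $N/S$ has order $k/4$, so its diagonal entries have average at most $12$. Its inverse is a principal submatrix of $N^{-1}\preceq I$. By Jensen's inequality, Theorem 4.1 applies to it with $\ell\le\log12$. Together with (11), this gives

$$
\sigma(C_\Gamma)\ge\frac1{320}\sqrt{\frac k{4(1+\log12)}}\ge\frac{\sqrt k}{1200}.\qquad\square
$$

The next lemma finds a section with additional symmetry by equivariant topology. This is the method behind the Dvoretzky-type theorems of Dol'nikov and Karasev [7].

**Lemma 4.6.** *If $k\ge1$ and $r\ge25k^2$, then for every positive definite operator $A$ on $\mathbb S^r$ there is a positive definite $k\times k$ matrix $\Gamma$ with $\sigma(\mathbb S^r_+,A)\ge\sigma(C_\Gamma)$.*

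*Proof.* Extend $\langle\cdot,\cdot\rangle_A$ complex-bilinearly. For unit vectors $\zeta_1,\dots,\zeta_k\in\mathbb C^r$, put $\zeta_{-j}=\bar\zeta_j$ and

$$
Y_{ab}=\zeta_a\zeta_b^T+\zeta_b\zeta_a^T\qquad(a,b\in\{\pm1,\dots,\pm k\}).
$$

Let $\vartheta_1,\dots,\vartheta_k$ be variables, with $\vartheta_{-j}=-\vartheta_j$. Consider the following equations, indexed by unordered pairs $\{a,b\}$ and $\{c,d\}$ with repetition allowed:

$$
\zeta_a^T\zeta_b=0\qquad\text{if }\vartheta_a+\vartheta_b\not\equiv0,\tag{12}
$$

$$
\langle Y_{ab},Y_{cd}\rangle_A=0\qquad\text{if }|a|=|b|\text{ and }\vartheta_a+\vartheta_b+\vartheta_c+\vartheta_d\not\equiv0.\tag{13}
$$

We first show that they have a common solution. Under $\zeta_j\mapsto\mathrm e^{\mathrm i\vartheta_j}\zeta_j$, each left side is multiplied by $\mathrm e^{\mathrm iw}$, where $w$ is the nonzero linear form displayed beside it. The left sides therefore define a continuous section of a direct sum of complex line bundles over $(\mathbb{CP}^{r-1})^k$.

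Up to sign, the Euler class of this bundle is the product of the forms $w$ in the cohomology ring

$$
\mathbb Z[\vartheta_1,\dots,\vartheta_k]/(\vartheta_1^r,\dots,\vartheta_k^r).
$$

If this class is nonzero, every continuous section has a zero; see [13, §§9, 14].

There are $k(2k+1)$ unordered pairs, of which $4k-1$ contain $j$ or $-j$. There are $3k$ pairs with $|a|=|b|$, three for each $j$. Thus a given $\vartheta_j$ occurs in at most

$$
(4k-1)+3k(2k+1)+3k(4k-1)<25k^2\le r
$$

of the forms. Their product is a nonzero polynomial of degree less than $r$ in each variable, so it is nonzero in the ring. Hence (12) and (13) have a common solution, which we fix.

Write $\zeta_j=(p_j+\mathrm iq_j)/\sqrt2$ with real $p_j,q_j$. By (12), these $2k$ vectors are orthonormal. Let $F$ be the exposed face of $\mathbb S^r_+$ formed by the matrices whose range lies in their span. We have $Y_{j,-j}=S_j$ and $Y_{jj}=D_j+\mathrm iD_j'$, where

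$$
S_j=p_jp_j^T+q_jq_j^T,\qquad D_j=p_jp_j^T-q_jq_j^T,\qquad D_j'=p_jq_j^T+q_jp_j^T.
$$

The equations (13) with $|c|=|d|$ show that the $2k$ matrices $D_j,D_j'$ are $A$-orthogonal to each other and to every $S_i$. If $|c|\ne|d|$, the form in (13) has an odd coefficient and is therefore nonzero. So all $S_j$ and $D_j$ are also $A$-orthogonal to the real and imaginary parts of these $Y_{cd}$.

Put $Z=\operatorname{span}\{S_j,D_j:1\le j\le k\}$. In the basis $p_1,q_1,\dots,p_k,q_k$, this is the space of diagonal matrices in $\operatorname{span}F$. We have shown that it is $A$-orthogonal to all matrices in $\operatorname{span}F$ with zero diagonal. On $\operatorname{span}F$, the $A$-orthogonal projection onto $Z$ therefore extracts the diagonal, so it maps $F$ into $F$. Lemma 2.2(d) and (b) give $\sigma(\mathbb S^r_+,A)\ge\sigma(F\cap Z)$.

Finally, the map

$$
(\alpha,\beta)\mapsto\sum_j\frac{\alpha_jS_j+\beta_jD_j}{\|D_j\|_A}
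$$

is an isometry of $C_\Gamma$ onto $F\cap Z$, where $\Gamma_{ij}=\langle S_i,S_j\rangle_A/(\|D_i\|_A\|D_j\|_A)$. □

**Theorem 4.7.** *For every $r$ and every positive definite operator $A$ on $\mathbb S^r$,*

$$
\sigma(\mathbb S^r_+,A)\ge\frac{r^{1/4}}{4000}.
$$

*Consequently, in the norms determined by $A$, every monotone smoothing of curvature at most $L>0$ satisfies $\mathbb H(M_P,\Omega)\ge r^{1/4}/(4000L)$.*

*Proof.* For $r<400$, use the bound $1/16$ of Theorem 4.1. Otherwise let $k=4\lfloor\sqrt r/20\rfloor$. Then $25k^2\le r$ and $k\ge\sqrt r/10$. Lemmas 4.5 and 4.6 give

$$
\sigma(\mathbb S^r_+,A)\ge\frac{r^{1/4}}{1200\sqrt{10}}\ge\frac{r^{1/4}}{4000}.
$$

The second assertion follows from Lemma 3.4. □

## 5. Conclusion.

In the trace inner product, the smoothing estimate underlying [21] can be improved by exactly a factor of four at equal smoothness. The factor $\sqrt r$ cannot be removed from it, nor from the Hausdorff estimate for any monotone smoothing of given curvature. Changing the inner product gains at most a factor of order $\sqrt{1+\log\kappa}$. For the orthant this gain is achieved until the constant becomes independent of the dimension. For the real semidefinite cone, a power of the rank always remains.

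Two questions are left open. Our lower bound and the barrier bound place $\inf_A\sigma(\mathbb S^r_+,A)$ between the orders $r^{1/4}$ and $r^{1/2}$, and we do not know its exact order. We also do not know how far monotonicity can be weakened in the Hausdorff bounds. The lower bounds for maps do not use it.
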